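# The Teaching Dimension of Gaussian Kernel Perceptron with Truthful Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar, Zhang, Singla and Chen introduced the $\epsilon$-approximate teaching dimension and, under assumptions on the target and the learner, bounded it by $d^{O(\log^2 (1/\epsilon))}$ for the Gaussian kernel perceptron in $\mathbb R^d$. We prove matching lower and upper bounds for the learner that may return any unit-norm minimizer of the perceptron loss. If the labels must agree with the target, the teaching dimension for fixed $d$ is $\Theta(\epsilon^{-d/(d+2)})$. This holds for every finite kernel expansion and every density on a ball that is bounded above and below. False labels allow teaching sets of polylogarithmic size, but such a set in the data domain forces the learner's output to be nearly zero there. We also determine the worst-case exponent of $1/\epsilon$ uniformly in $d$. It increases to $1$, stays there until $d\approx\log^2(1/\epsilon)$, and then increases to $2$.

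## 1 Introduction

In machine teaching, a teacher who knows a target hypothesis chooses training data that lead a learner to it (Zhu et al., 2018). The fewest examples that suffice is the *teaching dimension* (Goldman & Kearns, 1995). Liu & Zhu (2016) computed it for linear empirical risk minimizers.

Kumar et al. (2021) turned to kernel perceptrons. Exact teaching is impossible for the Gaussian kernel, so they asked only that the learner's risk be within $\epsilon$ of the target's. Their construction has size $d^{O(L^2)}$, where
$$L:=\log(1/\epsilon),$$
and its size is $O(L^{2d})$ for fixed $d$. They asked for tighter bounds under weaker assumptions. Qian et al. (2022) obtained smaller teaching sets for regularized kernel learners. We know of no published lower bound for approximately teaching the Gaussian perceptron.

A one-dimensional example shows the obstacle. Take the target $e^{-x^2/2}$ and uniform data on $[-1,1]$, so that every correct label is positive. Any $n$ examples leave a gap $(w-h,w+h)$ with $h=1/(n+1)$. The function $e^{-x^2/2}((x-w)^2-h^2)$ fits all the examples, has bounded norm, and has risk of order $h^3$. Hence $\Omega(\epsilon^{-1/3})$ examples are needed. A label imposes only an inequality, and sampled inequalities gain much less from smoothness than sampled equalities do. The same contrast motivates the work of Rudi et al. (2020) on global optimization.

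Our contributions are as follows; see also Table 1.

- For fixed $d$, a teacher whose labels agree with the target needs $\Omega(\epsilon^{-d/(d+2)})$ examples (§3.1). We match this bound with no logarithmic loss (§3.2). Random examples do not achieve it.
- With arbitrary labels the answer is $\Theta((L/\log L)^d)$. We show that such small sets need many false labels and, when placed in the data domain, make the learner's output nearly vanish (§3.3).
- We find the worst-case exponent for both teachers in every dimension, with no assumption on the target. False labels give no polynomial saving once $d\ge L^2$ (§3.4).

| labels | fixed $d$ | $d=L^t$, $1\le t\le2$ | $d=L^t$, $t\ge2$ | $d\ge\epsilon^{-\Omega(1)}$ |
|---|---|---|---|---|
| truthful | $\Theta(\epsilon^{-d/(d+2)})$ | $\epsilon^{-1+o(1)}$ | $\epsilon^{-2+2/t+o(1)}$ | $\Theta(\epsilon^{-2})$ |
| arbitrary | $\Theta((L/\log L)^d)$ | $\epsilon^{-2+2/t+o(1)}$ | $\epsilon^{-2+2/t+o(1)}$ | $\Theta(\epsilon^{-2})$ |

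*Table 1: Approximate teaching dimension. The fixed-$d$ column holds for each finite kernel expansion and each density bounded above and below. The other columns are worst-case values.*

## 2 Problem Statement

**Basic definitions.** After rescaling, the kernel is $\mathcal K(x,x')=e^{-|x-x'|^2/2}$ on $\mathbb R^d$. Let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS), and let $\Phi(x)=\mathcal K(x,\cdot)$. The input space $\mathcal X$ is the closed ball of fixed radius $\rho$ about the origin.

The target $f^*\in\mathcal H$ has unit norm. The distribution $\mathcal P$ on $\mathcal X\times\{-1,1\}$ is realizable, meaning that $yf^*(x)>0$ almost surely. By its density we mean the density of $x$. The risk is
$$\mathbf{err}(f)=\mathbb E\max(-yf(x),0),$$
so $\mathbf{err}(f^*)=0$.

**Kernel perceptron.** Given $\mathcal{TS}=\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R^d\times\{-1,1\}$, the learner returns any unit-norm $f\in\mathcal H$ that minimizes $\sum_i\max(-y_if(x_i),0)$. The minimum is zero because $\dim\mathcal H=\infty$. Call $f$ *consistent* if $y_if(x_i)\ge0$ for all $i$. By homogeneity, the learner's worst risk is
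$$R(\mathcal{TS})=\sup\{\mathbf{err}(f): f\text{ consistent},\ \|f\|\le1\}.$$

**The teaching problem.** An example $(x,y)$ is *false* if $yf^*(x)<0$. A set with no false example is *truthful*. A truthful set may give both labels to a point on the decision boundary.

**Definition 1.** A set $\mathcal{TS}$ is an *$\epsilon$-approximate teaching set* if $R(\mathcal{TS})\le\epsilon$. We write $TD_\epsilon^{\rm any}(f^*,\mathcal P)$ for the least size of such a set, and $TD_\epsilon(f^*,\mathcal P)$ for the least size of a truthful one.

The quantity $TD_\epsilon^{\rm any}$ is that of Definitions 1–2 of Kumar et al. (2021), for their learner (3) with normalized output. Their Theorem 4 concerns a narrower learner, confined to bounded combinations of the $\Phi(x_i)$. Our upper bounds cover any learner that returns a consistent function of norm at most one. Our lower bounds are not claimed for the narrower learner, which already achieves risk at most $\epsilon$ from a single example far outside $\mathcal X$.

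**Preliminaries of the Gaussian kernel.** Each $f\in\mathcal H$ has the form $e^{-|x|^2/2}F(x)$, where $F=\sum_\lambda F_\lambda x^\lambda$ is entire and
$$\|f\|^2=\sum_\lambda\lambda!\,F_\lambda^2=\pi^{-d}\int_{\mathbb C^d}|F(z)|^2e^{-|z|^2}\,dz. \tag{1}$$
If $\|f\|\le1$, then $|f(z)|\le e^{|z|^2}$ on $\mathbb C^d$, and on $\mathbb R^d$
$$|f|\le1,\qquad |\nabla f|\le1,\qquad \|D^2f\|\le2,\qquad \|D^3f\|\le4. \tag{2}$$
Indeed, a derivative along unit vectors $v_1,\dots,v_j$ is a functional of squared norm $\mathbb E\prod_i(\omega\cdot v_i)^2\le(2j-1)!!$, where $\omega$ is standard Gaussian.

Let $\mathbb P_k$ be the projection onto the terms with $|\lambda|\le k$. It has rank $r_k=\binom{d+k}{k}$, and for $x\in\mathcal X$,
$$\|(I-\mathbb P_k)\Phi(x)\|^2\le\tau_k^2:=\rho^{2k+2}/(k+1)!.$$
Define
$$M(\gamma)=\min_{k\ge0}\big(r_k+\tau_k^2/\gamma^2\big).$$
For fixed $d$, taking $k$ of order $L/\log L$ gives $M(\epsilon)=O((L/\log L)^d)$.

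The positive constants $c,C$ may change from line to line. Unless stated otherwise, they may depend on $d,\rho,f^*,\mathcal P$. We take $\epsilon$ sufficiently small throughout.

## 3 Teaching Dimension for Gaussian Kernel Perceptron

We keep $d$ fixed in §3.1–§3.3 and let it vary in §3.4.

### 3.1 A Lower Bound in Fixed Dimension

Like Kumar et al. (2021), we consider targets with finite kernel expansions.

**Assumption 3.1.1.** The target is $f^*=\sum_{i=1}^l\alpha_i\mathcal K(a_i,\cdot)$, and $\mathcal P$ has a density bounded below by a positive constant on some ball.

We allow false examples in the first theorem because §3.3 needs that case.

**Theorem 1.** *Under Assumption 3.1.1, every set of $n\ge1$ examples, at most $m$ of them false, satisfies*
$$R(\mathcal{TS})\ge c\,n^{-1-2/d}\exp\!\big(-Cm^{1/d}\log(m+2)\big).$$
*In particular, $TD_\epsilon(f^*,\mathcal P)=\Omega(\epsilon^{-d/(d+2)})$.*

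*Proof.* Since $f^*$ is analytic and nonzero, there is a closed ball $B_0$ on which both the density and $|f^*|$ are at least $c$.

Put $k=\lceil dm^{1/d}\rceil$, so that $r_k\ge(1+k/d)^d>m$. Some nonzero polynomial $q$ of degree at most $k$ therefore vanishes at all false examples. Normalize it so that $\max_{B_0}|q|=1$. The Bernstein–Walsh inequality gives
$$|q(z)|\le(C(1+|z|))^k\qquad(z\in\mathbb C^d).$$
By Cauchy's estimate, $|\nabla q|\le C^{k+1}$ on $B_0$. Thus $|q|\ge1/2$ on a ball $B_1\subset B_0$ of radius $C^{-k-1}$.

The ball $B_1$ contains $n+1$ disjoint open balls of radius $h=cC^{-k-1}n^{-1/d}$. One of them, $B(w,h)$, contains no teaching point. Set
$$f(x)=f^*(x)\,q(x)^2\,\big(|x-w|^2-h^2\big).$$
This function vanishes at the false examples, and at the other examples it is a nonnegative multiple of $f^*$. So it is consistent. It has the wrong sign on $B(w,h)$, which gives $\mathbf{err}(f)\ge ch^{d+2}$.

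The entire function associated with $f^*$ satisfies $|F^*(z)|\le Ce^{C|z|}$. By (1),
$$\|f\|^2\le C^{k+1}\int_{\mathbb C^d}(1+|z|)^{4k+4}e^{C|z|-|z|^2}\,dz\le(C(k+1))^{2k+2}.$$
The theorem follows from $R(\mathcal{TS})\ge\mathbf{err}(f)/\|f\|$. ∎

The Gaussian teaching set of Kumar et al. is truthful for a truncation $\mathbb P_sf^*$. These truncations obey the same growth bound uniformly in $s$, and they converge uniformly to $f^*$ on $B_0$. The proof therefore applies with $\mathbb P_sf^*$ in place of $f^*$ and with $m=0$. For the learner of §2, their $O(L^{2d})$ examples leave risk $\Omega(L^{-2d-4})$.

### 3.2 A Matching Teaching Set

**Theorem 2.** *For every target and every $\mathcal P$ with bounded density,*
$$TD_\epsilon(f^*,\mathcal P)=O(\epsilon^{-d/(d+2)}).$$
*For arbitrary $\mathcal P$, we have $TD_\epsilon(f^*,\mathcal P)\le C\epsilon^{-d/(d+2)}L^{d+1}$, where $C$ depends only on $d$ and $\rho$. In both cases all teaching points lie in $\mathcal X$.*

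**Corollary 1.** *If Assumption 3.1.1 holds and the density is bounded, then $TD_\epsilon(f^*,\mathcal P)=\Theta(\epsilon^{-d/(d+2)})$.*

With $O(h^{-d})$ examples, the teacher can limit the loss at every point to $O(h^2)$. Further examples confine any appreciable loss to a set of probability about $h^d$. Together these give risk about $h^{d+2}$, up to logarithms.

To remove the logarithms, we examine each region where the learner errs deeply. Such a region is approximately an ellipsoid around a critical point. If the Hessian there has least eigenvalue $\mu$, our examples limit the region's contribution to $O(h^{d+2}\mu^{1/(4d)})$. Analyticity allows only polylogarithmically many critical points at each scale of $\mu$, so the contributions sum to $O(h^{d+2})$. The proof is in Appendix B.

**Example.** Let $f^*=\Phi(0)$ and let $\mathcal P$ be uniform on $\mathcal X$. With probability at least $1/2$, a sample of $n$ random examples misses a cap $\{x_1>\rho-t\}$ with $t\asymp n^{-2/(d+1)}$. Then $f^*(x)(\rho-t-x_1)$ is consistent and has risk of order $t/n$. So random sampling needs $\Omega(\epsilon^{-(d+1)/(d+3)})$ examples.

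A square grid of spacing $h$ misses a whole slab, and leaves risk $\Omega(h^3)$ as in §1. In the plane, the grid needs $\Omega(\epsilon^{-2/3})$ examples and random sampling needs $\Omega(\epsilon^{-3/5})$, while the optimum is $\Theta(\epsilon^{-1/2})$.

### 3.3 Limitations in Teaching with False Labels

Giving a point both labels forces the learner's output to vanish there. Doing so at enough points makes the output small throughout $\mathcal X$, and its risk is then small whatever the target is. The next theorem shows that every very small teaching set in $\mathcal X$ has this effect.

**Theorem 3.**

*(a) Under Assumption 3.1.1, $TD^{\rm any}_\epsilon(f^*,\mathcal P)=\Theta((L/\log L)^d)$. For each fixed $t<d/(d+2)$, every $\epsilon$-approximate teaching set of size at most $\epsilon^{-t}$ contains $\Omega((L/\log L)^d)$ false examples.*

*(b) Suppose the density is bounded below on $\mathcal X$ by a positive constant. Let $\mathcal{TS}$ be an $\epsilon$-approximate teaching set of $n\ge1$ examples in $\mathcal X$, with arbitrary labels. Then every possible output $f$ of the learner satisfies*
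$$\sup_{\mathcal X}|f|\le C\big(\epsilon\,n^{3+2/d}\big)^{1/(d+3)}.$$

In the setting of (b), polynomially many examples are therefore necessary if even one output is to have constant magnitude somewhere on $\mathcal X$. The proof is in Appendix C. The upper bound in (a) is a direct application of the sampling theorem of Dolbeault et al. (2023).

### 3.4 Teaching in Growing Dimension

Let $TD_\epsilon(d)$ and $TD_\epsilon^{\rm any}(d)$ be the suprema over all targets and realizable distributions. Define
$$\beta=\begin{cases}0,&d\le L,\\[2pt] 2-\dfrac{2\log L}{\log d},&d>L.\end{cases}$$

**Theorem 4.** *Fix $\rho$. As $\epsilon\to0$, uniformly over $d\ge1$,*
$$TD_\epsilon(d)=\epsilon^{-\max\{d/(d+2),\,\beta\}+o(1)},\qquad TD^{\rm any}_\epsilon(d)=\epsilon^{-\beta+o(1)}.$$
*Both quantities are at most $\lceil4/\epsilon^2\rceil$. For each fixed $a>0$, both are $\Theta(\epsilon^{-2})$ when $d\ge\epsilon^{-a}$.*

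The two terms in the maximum come from different errors. The first comes from a function that is wrong on one small ball. The second comes from a polynomial of degree about $2L/\log d$ that vanishes at every teaching point, which no choice of labels can exclude. The bound $\lceil4/\epsilon^2\rceil$ is the standard Rademacher bound for random examples, so in high dimension a teacher improves on it by at most a constant factor in the worst case. The proof is in Appendix D.

## 4 Conclusion

We have determined the approximate teaching dimension of the Gaussian kernel perceptron up to constants in fixed dimension, and up to a factor $\epsilon^{o(1)}$ in all dimensions. For a learner that may return any minimizer, a truthful teacher needs polynomially many examples. We do not know whether logarithmic factors are necessary in Theorem 2 for arbitrary distributions, and we have not found the best exponents in Theorem 3(b).

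## A List of Appendices

- Appendix B constructs the truthful teaching sets and proves Theorem 2.
- Appendix C treats false labels and proves Theorem 3.
- Appendix D treats growing dimension and proves Theorem 4.

## B Truthful Teaching in Fixed Dimension

### B.1 Four Lemmas

The first lemma controls the depth of an error. It adapts the nearest-point construction of Dudley (1974) and Bronshteyn & Ivanov (1975). Write $S_t=\{x:\operatorname{dist}(x,S)\le t\}$.

**Lemma 1.** *Let $S\subset\mathcal X$ be compact and nonempty, and let $0<h\le\eta\le1$. There is $T\subset S$ with*
$$|T|\le C\big(\operatorname{vol}(S_{2\eta})\,h^{-d}+\eta^{-(d+1)/2}h^{1-d}\big)$$
*such that $\min_Tg\le\min_Sg+4h^2$ whenever $\|g\|\le1$. Here $C$ depends only on $d$ and $\rho$.*

*Proof.* Let $N_1$ be a maximal $h$-separated subset of $S_\eta$. Comparing volumes bounds $|N_1|$ by the first term.

Put $\xi=h\sqrt\eta$. By averaging over $t\in[\eta/2,\eta]$, some shell $\{|\operatorname{dist}(\cdot,S)-t|\le\xi/2\}$ has volume at most $C\xi/\eta$. For this $t$, let $N_2$ be a maximal $\xi$-separated subset of $\{\operatorname{dist}(\cdot,S)=t\}$. Then $|N_2|\le C\xi^{1-d}/\eta$, which is the second term. Let $T$ contain a nearest point of $S$ to each point of $N_1\cup N_2$.

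Let $x$ minimize $g$ on $S$, and put $v=\nabla g(x)$. For $z\in S$, write $u=z-x$ and $\Delta=g(z)-g(x)$. By (2), $0\le\Delta\le v\cdot u+|u|^2$. For $A\ge4$ and $w=x-v/A$, it follows that
$$\tfrac A2\big(|z-w|^2-|x-w|^2\big)=\tfrac A2|u|^2+v\cdot u\ge\Delta+\tfrac A4|u|^2. \tag{3}$$
In particular, $\operatorname{dist}(w,S)=|v|/A$.

Suppose $z$ is a nearest point of $S$ to some $w'$. Then $|z-w|^2-|x-w|^2\le2|u||w-w'|$, so (3) gives
$$\Delta\le A|u||w-w'|-\tfrac A4|u|^2\le A|w-w'|^2.$$

If $|v|\le4\eta$, take $A=4$ and a point $w'\in N_1$ within $h$ of $w$. Otherwise take $A=|v|/t\in[4,2/\eta]$ and a point $w'\in N_2$ within $\xi$ of $w$. In both cases the corresponding $z\in T$ has $\Delta\le4h^2$. ∎

The second lemma controls the probability of an error. It uses the standard double-sampling argument with a margin (see Bartlett, 1998).

**Lemma 2.** *For $\gamma,p\in(0,1/2]$, there is a truthful set of at most*
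$$C\,\frac{M(\gamma)}p\log\frac{M(\gamma)}{\gamma p}$$
*examples in $\mathcal X$ such that every consistent $f$ with $\|f\|\le1$ satisfies $\mathcal P(yf(x)<-\gamma)\le p$. The constant is absolute.*

*Proof.* Fix $2n$ points of $\mathcal X$, and let $k$ attain $M(\gamma)$. We cover the unit ball of $\mathcal H$ in the maximum norm on these points.

The functions $\mathbb P_kf$ have a $\gamma/6$-cover of size at most $(1+12/\gamma)^{r_k}$. For the remainders we use the dual Sudakov inequality (Pajor & Tomczak-Jaegermann, 1986). It states that a Euclidean unit ball has a $t$-cover in any seminorm $\|\cdot\|_*$ of log-size at most $C(\mathbb E\|G\|_*)^2/t^2$, where $G$ is standard Gaussian. Apply it in the span of the vectors $(I-\mathbb P_k)\Phi(x_i)$, where $\mathbb E\|G\|_*\le\tau_k\sqrt{2\log4n}$. Combining the two covers gives a $\gamma/3$-cover whose size is at most $N$, where
$$\log N= CM(\gamma)\log(2n/\gamma).$$

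Now draw two independent samples of size $n\ge8/p$ from $\mathcal P$. They are almost surely truthful. Suppose the first sample fails the conclusion because of some $f$. By Chebyshev's inequality, with probability at least $1/2$ the second sample has at least $np/2$ points with $yf(x)<-\gamma$. Some element $g$ of the cover then satisfies $yg(x)<-\gamma/2$ at no point of the first sample and at $np/2$ or more points of the second.

Swap corresponding points of the two samples independently at random. For fixed $g$, this last event has probability at most $2^{-np/2}$. So the first sample fails with probability at most $2N2^{-np/2}$, which is less than $1$ for $n$ of the stated size. ∎

The third lemma meets all ellipsoids whose volume is large enough for their diameter. Combining nets at many scales is an idea from the study of Danzer sets (Solomon & Weiss, 2016).

**Lemma 3.** *For $0<h\le1/2$, there is a set of at most $Ch^{-d}$ points of $\mathcal X$ that meets every ellipsoid $E\subset\mathcal X$ for which some integer $j\ge1$ satisfies*
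$$\operatorname{diam}E\le2^jh\le1,\qquad\operatorname{vol}E\ge j^3h^d.$$

*Proof.* For each $j$ with $2^jh\le1$, consider the cubes of side $2^{j+1}h$ that have corners in $2^jh\mathbb Z^d$ and meet $\mathcal X$. There are at most $C(2^jh)^{-d}$ of them, and each ellipsoid at scale $j$ lies in one.

Ellipsoids have finite VC dimension. By the $\epsilon$-net theorem (Haussler & Welzl, 1987), for $p\le1$ there are $Cp^{-1}\log(2/p)$ points meeting all ellipsoids that occupy at least a fraction $p$ of a cube. Take $p=j^32^{-(j+1)d}$; no points are needed if $p>1$. This uses at most $C2^{jd}/j^2$ points per cube, so the total is at most $Ch^{-d}\sum_jj^{-2}$. Discard the points outside $\mathcal X$. ∎

The last lemma combines Taylor approximation with Bézout's theorem, following the method of Yomdin (1983).

**Lemma 4.** *Let $\|f\|\le1$ and $0<\lambda\le1$. At most $C\log^d(2/\lambda)$ points $w\in\mathcal X$ satisfy $\nabla f(w)=0$ and $\|D^2f(w)^{-1}\|\le1/\lambda$.*

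*Proof.* Since $|f(z)|\le e^{|z|^2}$, Cauchy's estimates give a Taylor polynomial $q$ of degree $s\le C\log(2/\lambda)$ such that, on the ball of radius $\rho+1$,
$$|\nabla f-\nabla q|\le\lambda^2/100,\qquad\|D^2f-D^2q\|\le\lambda/4.$$

Fix a point $w$ as in the statement and put $Q=D^2f(w)$. By (2), $\|D^2f-Q\|\le\lambda/4$ on $B(w,\lambda/16)$, so $f$ has no other critical point in that ball.

The map $u\mapsto u-Q^{-1}\nabla q(w+u)$ is $\frac12$-Lipschitz for $|u|\le\lambda/16$, and it moves $0$ by at most $\lambda/100$. Its fixed point gives a nondegenerate zero of $\nabla q$ within $\lambda/50$ of $w$. Distinct points $w$ give distinct zeros, since $2/50<1/16$. Bézout's theorem allows at most $s^d$ nondegenerate zeros. ∎

### B.2 Proof of Theorem 2

Let $h$ be small. Put $\mathcal X^\pm=\{x\in\mathcal X:\pm f^*(x)\ge0\}$ and $y(x)=\operatorname{sign}f^*(x)$, with $y(x)=1$ at zeros. Below, $f$ is any function with $\|f\|\le1$ that is consistent with all the chosen examples.

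**Arbitrary distributions.** Apply Lemma 1 with $\eta=1$ to each nonempty $\mathcal X^\pm$, and give the resulting points the label $\pm1$. These $O(h^{-d})$ truthful examples ensure that
$$y(x)f(x)\ge-4h^2\quad\text{on }\mathcal X. \tag{4}$$
Add the set from Lemma 2 with $\gamma=h^{d+2}$ and $p=h^d$. Then $\mathbf{err}(f)\le\gamma+4h^2p=5h^{d+2}$. Taking $5h^{d+2}=\epsilon$ proves the second claim.

**Construction for a bounded density.** Since $f^*$ is analytic and nonzero, the standard sublevel estimate (a consequence of Weierstrass preparation) gives $\nu\in(0,1]$ with
$$\operatorname{vol}\{|x|\le\rho+2:|f^*(x)|\le t\}\le Ct^\nu\qquad(t>0).$$
Set
$$\eta=h^{1/(2d+2)},\qquad\kappa=\frac{\nu}{4d(d+1)},\qquad\delta_0=h^{2+\kappa}.$$
Then $\eta^\nu=h^{2d\kappa}$ and $2d\kappa\le1/4$. Define the boundary layer
$$W=\{x\in\mathcal X:|f^*(x)|\le\eta\ \text{ or }\ |x|\ge\rho-\eta\}.$$
Because $f^*$ is $1$-Lipschitz, $\operatorname{vol}(W_{2\eta})\le C\eta^\nu$. The teaching set has four truthful parts.

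1. The examples that give (4).
2. The sets from Lemma 1 for each nonempty $W\cap\mathcal X^\pm$, with parameters $(h^{1+\kappa},\eta)$ and label $\pm1$. Their size is at most
$$C\big(h^{2d\kappa-d(1+\kappa)}+h^{-1/4-(d-1)(1+\kappa)}\big)\le Ch^{-d}.$$
They ensure that $yf\ge-4h^{2+2\kappa}>-\delta_0$ on $W$.
3. The points from Lemma 3, labelled by $y(x)$.
4. The set from Lemma 2 with $\gamma=h^{d+2}$ and $p=h^{d-\kappa}$. Its size is $O(h^{\kappa-d}\log^{d+1}(1/h))$.

The total size is $O(h^{-d})$. Let $\Omega=\{x\in\mathcal X:y(x)f(x)<-\delta_0\}$. By part 4 and the bound on the density,
$$\mathbf{err}(f)\le\gamma+\delta_0p+C\int_\Omega|f|=2h^{d+2}+C\int_\Omega|f|. \tag{5}$$

**Bounding the error on one component.** By part 2, $\Omega$ lies in the open set $\mathcal X\setminus W$, on which $y$ is locally constant. Hence $\Omega$ is open. Let $U$ be a component of $\Omega$, let $y_U$ be its label, and put $g=y_Uf$.

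Let $w$ minimize $g$ on $\overline U$, and write $g(w)=-\delta$. By continuity $y_Uf^*(w)\ge\eta$, and also $\delta>\delta_0$. So $w\in\Omega$, and hence $w\in U$. It follows that $\nabla g(w)=0$ and $Q:=D^2g(w)\succeq0$. By (4), $\delta\le4h^2$. Since $w\notin W$, the ball $B(w,\eta)$ lies in $\mathcal X$ and has label $y_U$ throughout.

Let $Q'=Q+\sqrt h\,I$. Its eigenvalues lie in $[\sqrt h,3]$; call the least one $\mu$. Define
$$E=\{u:u^\top Q'u\le\delta\}.$$
For $u\in2E$ we have $|u|\le4h^{3/4}\le\min(\eta,\sqrt h/2)$. The Taylor remainder is then at most $\frac23|u|^3\le\frac13\sqrt h|u|^2$, so
$$-\delta+\tfrac12u^\top Q'u-\sqrt h\,|u|^2\ \le\ g(w+u)\ \le\ -\delta+\tfrac12u^\top Q'u. \tag{6}$$

The upper bound in (6) shows that $g<0$ on $w+E$. This ellipsoid therefore contains no point of part 3. Its diameter is at most $4h/\sqrt\mu$. Apply Lemma 3 with $j=\lceil\log_2(4/\sqrt\mu)\rceil$, which satisfies $2^jh\le8h^{3/4}\le1$. We obtain
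$$c\,\delta^{d/2}\mu^{-1/2}\le\operatorname{vol}E\le j^3h^d\le Ch^d\mu^{-1/(4d)}.$$
Since $\frac12-\frac1{4d}\ge\frac14$ and $\mu\le3$, this yields
$$\delta\le Ch^2\mu^{1/(2d)},\qquad\delta\operatorname{vol}E\le Ch^{d+2}\mu^{1/(4d)}. \tag{7}$$

As $\delta>h^{2+\kappa}$, the first inequality in (7) gives $\mu\ge ch^{2d\kappa}\ge ch^{1/4}$. For small $h$ this has two consequences. First, $Q\succeq(\mu/2)I$. Second, the lower bound in (6) gives
$$g\ge\delta(1-4\sqrt h/\mu)>0\quad\text{on the boundary of }w+2E.$$
Since $U$ is connected, $U\subset w+2E$. By (7),
$$\int_U|f|\le Ch^{d+2}\mu^{1/(4d)}.$$

**Summing over components.** Distinct components give distinct critical points of $f$. By Lemma 4, for each integer $i\ge-1$, at most $C(i+2)^d$ components have $2^{-i}<\mu\le2^{1-i}$. Hence
$$\int_\Omega|f|\le Ch^{d+2}\sum_{i\ge-1}(i+2)^d\,2^{-i/(4d)}\le Ch^{d+2}.$$
None of the constants depends on $f$. By (5), $R(\mathcal{TS})\le Ch^{d+2}$, and taking $h=c\epsilon^{1/(d+2)}$ completes the proof. ∎

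## C Teaching with False Labels

### C.1 Proof of Theorem 3(a)

Let $\sigma_0\ge\sigma_1\ge\cdots$ be the singular values of the embedding $\mathcal H\to L_2(\mathcal P)$. Theorem 1 of Dolbeault et al. (2023) applies to any separable RKHS with $\sum_j\sigma_j^2<\infty$. For each $N\ge1$, it gives a linear rule that recovers every function in the unit ball from $CN$ point values, with squared $L_2$ error at most $N^{-1}\sum_{j\ge N}\sigma_j^2$. The constant is absolute.

Let $k$ attain $M(\epsilon)$, and put $N=\lceil M(\epsilon)\rceil\ge r_k$. Since $\mathbb P_k$ has rank $r_k$,
$$\sum_{j\ge N}\sigma_j^2\le\mathbb E\|(I-\mathbb P_k)\Phi(x)\|^2\le\tau_k^2\le N\epsilon^2.$$
Give both labels to each sampling point. A consistent $f$ vanishes at all of them, so the linear rule returns zero. For $\|f\|\le1$ we get $\mathbf{err}(f)\le\|f\|_{L_2}\le\epsilon$. Thus, with an absolute constant,
$$TD_\epsilon^{\rm any}(f^*,\mathcal P)\le CM(\epsilon). \tag{8}$$
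For fixed $d$, this is $O((L/\log L)^d)$.

Conversely, suppose $n\le\epsilon^{-t}$ with $t<d/(d+2)$. Theorem 1 gives $m^{1/d}\log(m+2)\ge cL$, and hence $m\ge c(L/\log L)^d$. By (8), this applies in particular to a smallest teaching set, which proves the lower bound on $TD^{\rm any}_\epsilon$. ∎

### C.2 Proof of Theorem 3(b)

We need a Bernstein-type bound for multiplication by a quadratic.

**Lemma 5.** *If $f$ lies in the span of $\Phi(x_1),\dots,\Phi(x_N)$, where the $x_i\in\mathcal X$ are distinct, then*
$$\big\|(|x-w|^2-h^2)f\big\|\le CN^2\|f\|\qquad(w\in\mathcal X,\ 0\le h\le1).$$

*Proof.* Work with the entire functions $F$ and the norm (1). Multiplication by $z_j$ is adjoint to $\partial_j$, and comparing coefficients gives
$$\|z_jF\|^2=\|\partial_jF\|^2+\|F\|^2,\qquad\|z_j^2F\|^2=\|\partial_j^2F\|^2+4\|\partial_jF\|^2+2\|F\|^2. \tag{9}$$
The space $V=\operatorname{span}\{e^{x_i\cdot z}\}$ is invariant under $\partial_j$. By (9), it suffices to show that $\partial_j$ has norm at most $\rho+N$ on $V$.

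Apply Gram–Schmidt to the exponentials to obtain $e_1,\dots,e_N$. The matrix $A_{il}=\langle\partial_je_l,e_i\rangle$ is upper triangular, with diagonal entries at most $\rho$ in absolute value. Bessel's inequality and (9) give
$$\sum_lA_{il}^2\le\|z_je_i\|^2=1+\sum_{l\le i}A_{li}^2.$$
Sum over $i\le t$ and cancel the leading $t\times t$ block. This leaves $\sum_{i\le t<l}A_{il}^2\le t$. In particular, the off-diagonal entries of row $t$ have squared sum at most $t$. The off-diagonal part of $A$ thus has Frobenius norm at most $N$. ∎

Now let $f$ be an output of the learner. Fix $x_0\in\mathcal X$ with $\tau:=|f(x_0)|>0$. Let $f_0$ be the orthogonal projection of $f$ onto the span of $\Phi(x_0),\dots,\Phi(x_n)$. It agrees with $f$ at these points, so it is consistent, and $\|f_0\|\le1$.

By (2), $|f_0|\ge\tau/2$ on a ball in $\mathcal X$ of radius $c\tau$. That ball contains an open ball $B(w,h)$ with $h=c\tau n^{-1/d}$ and no teaching point. The function
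$$f_1=(|x-w|^2-h^2)f_0$$
is also consistent, and $\|f_1\|\le Cn^2$ by Lemma 5.

On $B(w,h/2)$, the functions $f_0$ and $f_1$ have opposite signs and magnitudes at least $c\tau h^2$. Whatever the true labels are,
$$c\tau h^{d+2}\le\mathbf{err}(f_0)+\mathbf{err}(f_1)\le Cn^2\epsilon.$$
Substituting the value of $h$ gives $\tau^{d+3}\le C\epsilon n^{3+2/d}$. ∎

## D Teaching in Growing Dimension

In this appendix, constants depend only on $\rho$ unless indicated, and all $o(\cdot)$ terms are uniform in $d$.

**Lemma 6.** *Uniformly for $\gamma\in[\epsilon/4,1/2]$, we have $M(\gamma)\le\gamma^{-\beta}\epsilon^{-o(1)}$.*

*Proof.* The function $M$ is nondecreasing in $d$, and $\beta=o(1)$ at $d=\lceil L\rceil$. So we may assume $d\ge L$.

Put $\ell=\log(1/\gamma)$, $t=2\ell/\log d$ and $k=\lfloor t\rfloor$. Then $t=o(L)$, $k\le d$ and $d^k\le\gamma^{-2}$. Since $r_k\le(2d)^k/k!$,
$$M(\gamma)\le C^{k+1}\gamma^{-2}(k+1)^{-(k+1)}.$$
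Moreover,
$$(k+1)\log(k+1)\ge t\log t=t\log L-t\log(L/t),$$
and $t\log(L/t)=o(L)$. Therefore $\log M(\gamma)\le2\ell-t\log L+o(L)=\beta\ell+o(L)$. ∎

### D.1 Upper Bounds in Theorem 4

The bound for $TD^{\rm any}_\epsilon(d)$ follows from (8) and Lemma 6.

For truthful teaching, let $\gamma_j=2^{-j}$ for $1\le j\le J$, where $\epsilon/4<\gamma_J\le\epsilon/2$. Take the union of the sets from Lemma 2 with parameters $\gamma_j$ and $p_j=\epsilon/(4J\gamma_j)$. Every consistent $f$ in the unit ball has $|f|\le1$, so
$$\mathbf{err}(f)\le\gamma_J+\sum_{j=1}^J2\gamma_jp_j\le\epsilon.$$
By Lemma 6, the size of the union is at most
$$\epsilon^{-1-o(1)}\max_j\gamma_j^{1-\beta}=\epsilon^{-\max\{1,\beta\}-o(1)}.$$
Fix an integer $D$. For $d>D$, the exponent $\max\{1,\beta\}$ exceeds the claimed one by at most $2/D$. For $d\le D$, the second part of Theorem 2 gives the claimed exponent. Since $D$ is arbitrary, the uniform upper bound follows.

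Finally, draw $n$ examples from $\mathcal P$. Symmetrization and contraction (Bartlett & Mendelson, 2002) give
$$\mathbb E\,R(\mathcal{TS})\le\frac2n\,\mathbb E\Big\|\sum_{i=1}^ns_i\Phi(x_i)\Big\|\le\frac2{\sqrt n},$$
where the $s_i$ are independent random signs. So some truthful set of size $\lceil4/\epsilon^2\rceil$ suffices.

### D.2 Lower Bounds in Theorem 4

Take $f^*=\Phi(0)$.

**The term $d/(d+2)$.** For $D\le d$, let $\mathcal P$ be uniform on $\mathcal X\cap\mathbb R^D$. Write $x'$ for the first $D$ coordinates of $x$. A truthful set in $\mathbb R^d$ projects to a truthful set in $\mathbb R^D$. If $e^{-|x'|^2/2}F(x')$ is consistent with the projected set, then $e^{-|x|^2/2}F(x')$ is consistent with the original set and has the same norm and risk. Theorem 1 therefore gives
$$TD_\epsilon(d)\ge c_D\,\epsilon^{-D/(D+2)}\qquad\text{for all }d\ge D.$$
Use this with $D=\min(d,D_0)$ for an arbitrary fixed $D_0$. The exponent falls short of $d/(d+2)$ by at most $2/D_0$, which proves this term uniformly in $d$.

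**The term $\beta$.** Since $TD_\epsilon\ge TD_\epsilon^{\rm any}$, it suffices to treat arbitrary labels. The empty set is not a teaching set for small $\epsilon$, so we may assume $d>L$.

For $1\le k\le D\le d$, let $\mathcal P$ be uniform on $\{\pm\rho/\sqrt D\}^D\times\{0\}^{d-D}$. Consider the functions $e^{-|x|^2/2}F(x')$, where $F$ is multilinear and homogeneous of degree $k$. They form a space of dimension $\binom Dk$. If there are fewer examples than this, some unit-norm $f$ in the space vanishes at all of them. Then both $f$ and $-f$ are consistent.

A polynomial of degree $k$ on the discrete cube satisfies $\|F\|_{L_1}\ge e^{-k}\|F\|_{L_2}$ (O'Donnell, 2014, Theorem 9.22). Together with (1), this gives
$$\mathbf{err}(f)+\mathbf{err}(-f)=\mathbb E|f|\ge e^{-k-\rho^2/2}(\rho^2/D)^{k/2}.$$
Put $C_0=5e^{2+\rho^2}/\rho^2\ge1$. The right side exceeds $2\epsilon$ whenever $(C_0D)^k\le\epsilon^{-2}$, and in that case
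$$TD^{\rm any}_\epsilon(d)\ge\binom Dk\ge(D/k)^k.$$

Choose $k=\lceil2L/\log d\rceil$ and $D=\lfloor\epsilon^{-2/k}/C_0\rfloor$, so that $D\le d$. Since $k\le2L/\log L+1$, for small $\epsilon$ we have $\epsilon^{-2/k}\ge L/2$, $D\ge k$ and $2C_0k\le L$. Hence
$$TD^{\rm any}_\epsilon(d)\ge\epsilon^{-2}(2C_0k)^{-k}\ge\epsilon^{-2}L^{-k}\ge\epsilon^{-\beta}/L.$$
If $d\ge\epsilon^{-a}$, then $k\le\lceil2/a\rceil$, and the first of these inequalities gives $\Omega(\epsilon^{-2})$. ∎
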